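# Interacting Contour Samplers Can Be Exponentially Faster Than Any Single Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Interacting contour stochastic gradient Langevin dynamics (ICSGLD) couples $P$ chains through a shared energy histogram. Its known advantage over one chain is a factor $P^{1-\alpha}$ in an asymptotic variance. We show that the advantage can be *exponential in the dimension*, and that it can hold against *every* competitor with a sufficiently smaller population. We construct smooth, dissipative posteriors on $\mathbb R^d$ that unmodified ICSGLD samples in polynomial time, with each chain sending one bit per iteration. Any algorithm with at most $Pd/10$ bits of memory needs $2^{\Omega(d)}$ exact energy and gradient evaluations on the same posteriors. The separation extends to the multiple-walker Wang–Landau algorithm with exact energies. Conversely, the gain is at most polynomial against a competitor that can store one chain and the shared messages.

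## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) (Welling & Teh, 2011) scales to large data sets but is easily trapped by a rugged energy landscape. A common remedy is to run several chains that interact, through swaps, resampling, repulsion or a shared bias. This uses parallel hardware well. It is less clear that it reduces the *total* work, since one well-tuned chain might do as well with the same budget.

Deng et al. (2022) studied this question for ICSGLD, whose chains exchange only the indices of their energy levels. With step sizes $k^{-\alpha}$, they showed that $P$ chains estimate the histogram with an asymptotic variance $P^{1-\alpha}$ times smaller than one chain run $P$ times longer. That comparison fixes the competitor and its tuning. By the same central limit theorem, the factor disappears if the single chain multiplies its step sizes by $P^{\alpha-1}$. The underlying question therefore remains: *can such a light interaction achieve something that no single chain can, however it is designed?*

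In this paper, we answer this question affirmatively. There are three contributions:

- **An exponential separation.** On a family of smooth posteriors, ICSGLD with $P$ chains needs polynomially many gradients, while every algorithm with $Pd/10$ bits of memory needs exponentially many. The competitor may use momentum, tempering, preconditioning, restarts or a smaller population. Population Wang–Landau sampling with exact energies has the same advantage.
- **Universality of the interaction.** A histogram with two bins can carry out any broadcast protocol among the chains. Thus $P$ chains can pool their memory without ever exchanging a state directly.
- **A converse.** The memory threshold is sharp up to a constant factor. A superpolynomial gain also requires that one chain and the accumulated messages do not fit in the competitor's memory.

These are worst-case results on constructed landscapes. We make no claim that neural network posteriors show such gains.

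## 2 Preliminaries

### 2.1 Stochastic gradient Langevin dynamics

Let $U=\frac1N\sum_{i=1}^N\widetilde U_i$ be an energy on $\mathbb R^d$, where $\widetilde U_i$ is the unbiased energy estimate from data point $i$. The target is $\pi\propto e^{-U/\tau}$. SGLD with batch size one and learning rate $\epsilon$ iterates
$$x_{k+1}=x_k-\epsilon\nabla\widetilde U_{i_k}(x_k)+\sqrt{2\tau\epsilon}\,\xi_k,$$
where $i_k$ is uniform and $\xi_k$ is standard Gaussian.

### 2.2 Interacting contour stochastic gradient Langevin dynamics

Contour SGLD (Deng et al., 2020) rescales the gradient using an adaptive energy histogram $\theta$. ICSGLD shares $\theta$ among $P$ chains. We need only two bins, separated at energy $0$.

> **Algorithm 1** (ICSGLD of Deng et al., 2022, with two bins). Fix $\zeta,\Delta u>0$ and $\theta_0=(\frac12,\frac12)$. For $k=0,\dots,K-1$:
>
> **[1.] Data subsampling.** Draw $i_k$. Set $J_k^p=2$ if $\widetilde U_{i_k}(x_k^p)>0$, and $J_k^p=1$ otherwise.
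>
> **[2.] Stochastic approximation.** Set
> $$\theta_{k+1}(j)=\theta_k(j)+\frac{\omega_{k+1}}P\sum_{p=1}^P\theta_k(J_k^p)\big(1_{j=J_k^p}-\theta_k(j)\big),\qquad \psi_{k+1}=\frac{\zeta\tau}{\Delta u}\log\frac{\theta_{k+1}(2)}{\theta_{k+1}(1)}.$$
>
> **[3.] Parallel simulation.** With independent Gaussian vectors $\xi_k^p$, set
> $$x_{k+1}^p=x_k^p-\epsilon\big(1+\psi_{k+1}1_{J_k^p=2}\big)\nabla\widetilde U_{i_k}(x_k^p)+\sqrt{2\tau\epsilon}\,\xi_k^p.$$

Write $g_k=\zeta\tau\omega_k/(P\Delta u)$. Our results provide numbers $\epsilon_0$ and $T$, and hold under the following condition for a prescribed $\Gamma\ge1$.

**Assumption 1 (Learning rate and step size).** $1/\epsilon$ is an integer, $K=T/\epsilon$, and
$$\omega_k\le\epsilon_0,\qquad \epsilon\le g_k\le\epsilon_0\quad(k\le K),\qquad \sum_{k\le K}g_k\le\Gamma T.$$

One valid choice is $\epsilon=\omega_k=g_k=\epsilon_0$. Another is $\omega_k=\epsilon_0k^{-\alpha}$ with $0<\alpha<1$, as in Deng et al. (2022). In that case take $\Gamma=1/(1-\alpha)$ and $\epsilon\le(\epsilon_0/T)^{1/(1-\alpha)}$, and choose $\zeta$ so that $g_K=\epsilon$.

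## 3 Populations and their competitors

### 3.1 Samplers with bounded memory

To cover all single-chain methods, we restrict only what a competitor stores. The model follows Marsden et al. (2022), with free randomness added.

A *sampler with $S$ bits* keeps a state in $\{0,1\}^S$. At each step it chooses any point $x$, receives the exact values and gradients of all $\widetilde U_i$ at $x$, and updates its state. Finally it outputs a point. These choices are arbitrary measurable functions of the state, the current answer, the step number and an unlimited random tape that may be reread.

The model contains every method that stores $P'$ vectors of $b$-bit numbers, with $S=P'db$. Momenta, preconditioners and histograms count towards $S$.

### 3.2 The histogram as a channel

A *protocol* has $P_0$ parties and $M$ rounds. Party $p$ holds a register $z^p\in\{\pm1\}^r$, initially all ones. In round $j=0,\dots,M-1$, a prescribed speaker $p_j$ announces a bit $b=S_j(z^{p_j})\in\{\pm1\}$. Every party $p$ then replaces its register by $G_{j,p}(z^p,b)$. The protocol *outputs* $z_\star$ if all registers end at $z_\star$.

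Algorithm 1 can carry these announcements. Let $\operatorname{sgn}(u)=1$ for $u>0$ and $-1$ otherwise. To first order, the mean increments are
$$\Delta\psi=g\sum_p\mathbb E_i\operatorname{sgn}\widetilde U_i(x^p),\qquad \Delta x^p=-\epsilon\nabla U(x^p)-\epsilon\psi\,\nabla\mathbb E_i\big[\widetilde U_i(x^p)_+\big].$$
A chain speaks by changing how often its energy estimate is positive. It listens through the last term, which need not be parallel to $\nabla U$.

### 3.3 Related works

Song et al. (2014) proved the $P^{1-\alpha}$ comparison for population stochastic approximation Monte Carlo (pop-SAMC), a multiple-walker form of the algorithm of Wang & Landau (2001). Lelièvre et al. (2025) obtained convergence rates for an adaptive bias shared by infinitely many replicas. Replica exchange can be exponentially faster than a fixed-temperature chain, but such gains need not come from the population. For example, Son (2026) proves polynomial spectral gaps for both parallel and single-chain tempering.

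Aldous & Vazirani (1994) showed that cloning can beat independent runs exponentially. Witt (2008) proved exponential gaps between population sizes of an evolutionary algorithm. These lower bounds concern specific competitors. We know of no earlier separation of an interacting sampler from all algorithms with less memory.

Query–memory tradeoffs are known for convex optimization (Marsden et al., 2022; Blanchard, 2024) and parity learning (Raz, 2016). In those problems, roughly $d^2$ bits suffice. Our threshold can be any polynomial in $d$.

We borrow three ideas:

- The hard protocol labels a pyramid graph with a random function. Its memory hardness is known (Cook, 1974; Dwork et al., 2005; Dziembowski et al., 2011), and we reprove the form we need.
- Clocked simulation of machines by differential equations goes back to Branicky (1995). Abbe & Sandon (2020) proved a universality theorem for stochastic gradient descent in a similar spirit.
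- Recomputing particles from their random seeds appears in Jun & Bouchard-Côté (2014).

The new step is to realize arbitrary protocols by contour chains on one fixed energy.

## 4 Efficiency properties

We first show that ICSGLD can execute any protocol. We then choose a protocol whose output cannot be found with little memory.

### 4.1 Interacting chains execute any protocol

Write $x=(s,q,a,y,z)\in\mathbb R^3\times\mathbb R^r\times\mathbb R^r$. A chain has *identity* $p$ if it starts at $(0,p,0,0,\mathbf 1)$.

**Lemma 1 (Universality).** *Fix a protocol with output $z_\star$, and let $P\ge P_0$, $\Gamma\ge1$ and $0<\delta<1/2$. There are numbers $L,T,1/\tau,1/\epsilon_0$, depending only on $(r,M,P,\Gamma,1/\delta)$ and polynomially bounded in them, and four losses $\widetilde U_i$ on $\mathbb R^{2r+3}$, with the following properties.*

*(a) Each loss is bounded below and has an $L$-Lipschitz gradient. Moreover, $\langle\nabla U(x),x\rangle\ge|x|^2-L$.*

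*(b) Run Algorithm 1 under Assumption 1 with $P$ chains whose set of identities is $\{1,\dots,P_0\}$. Then*
$$\big\|\mathrm{Law}(x_K^1,\dots,x_K^P)-\pi^{\otimes P}\big\|_{TV}\le\delta,\qquad \pi(\operatorname{sgn}z=z_\star)\ge1-\delta.$$

*(c) There are losses $\widetilde U_i^0$ that agree with $\widetilde U_i$ near every point with $\operatorname{sgn}z\ne z_\star$. Given the speakers and the maps $S_j$, their values and gradients at $x$ depend on at most one value of one map $G_{j,p}$. The point $x$ determines which value.*

The proof is in Section B. The coordinate $s$ is a clock, $q$ stores the identity, $a$ receives the announced bit, $y$ is scratch space and $z$ is the register. The global minimum lies in a narrow well around $z_\star$.

### 4.2 A protocol that needs the whole population

The *nodes* are the integer intervals $[i,j]\subseteq[1,P]$. For $i<j$, the *predecessors* of $[i,j]$ are $[i,j-1]$ and $[i+1,j]$. Let $H$ be a uniformly random function that maps a node and two strings in $\{\pm1\}^n$ to one such string. Define labels by
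$$\lambda_{[i,i]}=H([i,i],\mathbf 1,\mathbf 1),\qquad \lambda_{[i,j]}=H\big([i,j],\lambda_{[i,j-1]},\lambda_{[i+1,j]}\big).\tag{1}$$
We call $\lambda_{[1,P]}$ the *key*.

**Lemma 2 (Memory hardness).** *Let $2\le P\le2^{n/16}$. Consider an algorithm with $Pn/2$ bits that performs at most $2^{n/8-1}$ operations. Each operation is a query to $H$ or an unanswered guess of the key. The probability that some guess is correct is at most $2^{-n/4}$.*

The proof is in Section C.

### 4.3 Interacting chains can be exponentially more efficient

**Theorem 1 (Exponential separation).** *Let $d=4n+3$, $2\le P\le2^{n/16}$, $\Gamma\ge1$ and $0<\delta<1/2$. There is a finite family of posteriors $\pi_H$ on $\mathbb R^d$, each defined by four losses satisfying Lemma 1(a), with sets $A_H$ of mass $\pi_H(A_H)\ge1-\delta$, such that:*

*(i) For every $H$, Algorithm 1 with $P$ chains under Assumption 1 ends within total variation $\delta$ of $\pi_H^{\otimes P}$. The starting points and the numbers $L,T,1/\tau,1/\epsilon_0$ do not depend on $H$. These numbers are at most $\mathrm{poly}(d,P,\Gamma,1/\delta)$.*

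*(ii) Take any sampler with $Pn/2$ bits and at most $2^{n/8-3}$ queries. For uniformly random $H$, the probability that its output or any of its queries lies in $A_H$ is at most $2^{-n/4}$.*

**Proof.** We use $P$ parties. Each register consists of a label and a buffer, so $r=2n$. In round $0$, party $p$ computes $\lambda_{[p,p]}$.

Next, for $e=1,\dots,P-1$, go through $p=1,\dots,P-e$ in increasing order. Party $p+1$ still holds $\lambda_{[p+1,p+e]}$ and announces it in $n$ rounds. Party $p$ collects it in its buffer and, in the last of these rounds, replaces its own label by $\lambda_{[p,p+e]}$. Finally, party $1$ announces the key, and everyone copies it into both halves of the register.

This takes $M\le nP^2$ rounds. The speakers and the maps $S_j$ do not depend on $H$, and each value of $G_{j,p}$ needs at most one value of $H$. Apply Lemma 1. Let $A_H$ be the set where the signs of the first $n$ coordinates of $z$ spell the key. This proves (i).

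For (ii), run the sampler on the losses $\widetilde U_i^0$. By Lemma 1(c), each query can be answered with one query to $H$. Before each query, and at the output, submit the signs of the first $n$ coordinates of $z$ as a guess. This needs no extra memory and at most $2^{n/8-1}$ operations. By Lemma 2, all guesses are wrong with probability at least $1-2^{-n/4}$. On that event the run coincides with the run on the true losses and avoids $A_H$. ∎

Since $Pn/2\ge Pd/10$, we obtain a hierarchy in the population size.

**Corollary 1 (Efficiency).** *Let $P$ be polynomial in $d$. On this family, ICSGLD with $P$ chains uses polynomially many gradients in total. Every sampler that stores at most $P/(10b)$ vectors of $b$-bit numbers needs $2^{\Omega(d)}$.*

**Remarks.**

1. The threshold $Pn/2$ is sharp up to a factor two. With $Pn$ bits one can store $P$ labels and read each new label from one gradient.
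2. The temperature can be set to one. Replacing $(\widetilde U_i,\tau,\Delta u,\epsilon)$ by $(c\widetilde U_i,c\tau,c\Delta u,\epsilon/c)$ changes neither $\pi$ nor the iterates.
3. ICSGLD does not rely on infinite precision. The chains still reach $A_H$ if $x$ and $\psi$ are rounded to $O(\log(1/\epsilon))$ bits per coordinate (Section B.2).

### 4.4 Exact energies

Lemma 1 uses mini-batch noise to transmit messages. Histogram flattening with exact energies can do the same. In pop-SAMC, each walker makes one Metropolis step for the density proportional to $e^{-U(x)}/\theta(J(x))$, where $J(x)$ is the energy bin of $x$. Then $\log\theta(j)$ increases by $\omega$ times the fraction of walkers in bin $j$.

**Theorem 2 (Multiple-walker Wang–Landau).** *For $n,P,\delta$ as above, there are energies $U_H$ on states of $O(n+\log(1/\delta))$ bits, each with a ground state of Gibbs mass at least $1-\delta$, such that:*

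*(i) Pop-SAMC with $P$ walkers, two energy bins and a symmetric three-move proposal brings all walkers to the ground state in $\mathrm{poly}(n,P,1/\delta)$ iterations, with probability at least $1-\delta$. The proposal, $\omega$, $\theta_0$ and the starting states do not depend on $H$.*

*(ii) Theorem 1(ii) holds for energy queries, with $A_H$ consisting of the ground state.*

The proof is in Section D.

### 4.5 Limits of interaction

Consider any scheme with $P'$ workers and $K$ iterations. Each worker has $S_0$ bits of private memory and can read the random tape and all earlier public messages. In an iteration, each worker makes one query and updates its memory. A public message of prescribed length is then accumulated in one pass through the workers. Let $B$ be the total length of the messages. For ICSGLD, a message is the vector of bin counts.

**Proposition 1 (Replay).** *A sampler with $S_0+B$ bits can reproduce all queries of the scheme, and the output of any given worker, with at most $2P'K^2$ queries.*

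**Proof.** Suppose the first $k-1$ messages are stored. Recompute each worker in turn from the start through iteration $k$, add its contribution to message $k$, and discard it. This costs $P'k$ queries. One more run of $K$ queries gives the output. ∎

Thus interaction gains at most a factor $2K$ over a competitor with $S_0+B$ bits. Combining this with Theorem 1(ii) shows that the separation is due to the interaction.

**Corollary 2.** *On the family of Theorem 1, a scheme with $S_0+B\le Pn/2$ and $P'K\le2^{n/16-2}$ queries a point of $A_H$ with probability at most $2^{-n/4}$. This includes independent chains, for which $B=0$.*

## 5 Conclusion

A shared two-bin histogram can make a population exponentially more efficient than every algorithm with a small fraction of its memory. In particular, no general reduction replaces interacting contour chains by one chain at polynomial cost.

Our landscapes are built to use the histogram as a channel, and the polynomials have large degree. The energy noise in Theorem 1 is also large, unlike the small-variance regime analyzed by Deng et al. (2022). We leave open whether the separation holds for Langevin moves with exact energies, and whether it occurs in natural statistical models.

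---

# Supplementary material

Section A collects notation and tools. Sections B and C prove Lemmas 1 and 2. Section D proves Theorem 2.

## A Preliminaries

### A.1 Notation

Put $L_0=r+M+P+\Gamma$ and $\eta=\lceil L_0/\delta\rceil^{-C_1}$. We write $X=\widetilde O(Y)$ if $|X|\le(CL_0\log(1/\eta))^C\,Y$ for an absolute constant $C$ that does not depend on $C_1$. Only finitely many such constants occur. We choose the integer $C_1$ so large that every $\widetilde O(\eta)$ quantity below is less than $\delta/100$.

### A.2 Damped sums

**Lemma 3.** *Suppose $e_{k+1}=c_ke_k+\Delta_k$ with scalars $c_k\in[0,1]$, and every sum of consecutive $\Delta_k$ has norm at most $D$. Then $|e_k|\le|e_0|\prod_{i<k}c_i+D$.*

**Proof.** The coefficient of $\Delta_i$ in $e_k$ lies in $[0,1]$ and is nondecreasing in $i$. The contribution of the $\Delta_i$ is therefore a convex combination of zero and the sums $\Delta_i+\dots+\Delta_{k-1}$. ∎

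### A.3 Smooth tables and pulses

Fix the following smooth functions:

- $\varphi$ takes values in $[0,1]$, equals $1$ on $[0,\frac14]$ and vanishes on $[\frac12,\infty)$.
- $\gamma$ takes values in $[0,1]$, vanishes on $(-\infty,0]$ and equals $1$ on $[\frac1{20},\infty)$.
- $\chi$ takes values in $[0,4]$, is supported in $[\frac14,\frac34]$, has integral $1$ and is at least $2$ on $[\frac38,\frac58]$. Put $\chi_\nu(t)=\chi(t-\nu)$.

For a function $F$ on a finite set of integer vectors, define
$$[F](u)=\sum_kF(k)\,\varphi(|u-k|).$$
At most one term is nonzero, and $[F]$ equals $F(k)$ within distance $1/4$ of $k$. Its first two derivatives are bounded by an absolute constant times $\max|F|$.

## B Proof of Lemma 1

### B.1 Construction

Write $x=(s,v)$ with $v=(q,a,y,z)$, and put $t=\eta s$. Set
$$\Lambda=\lceil4\log(1/\eta)\rceil,\quad t_\star=6M+4,\quad T=6M+6+\Lambda,\quad \tau=\eta^4,\quad\epsilon_0=\eta^6,\quad\Psi=2P\Gamma T.$$
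Let $v_\star=(0,0,0,z_\star)$ and $x_\star=(t_\star/\eta,v_\star)$. Let $R=20(\Psi+P+r)$ and $\kappa(v)=\varphi(|v|/4R)$, so that $\kappa=1$ for $|v|\le R$.

For $p\le P_0$, $z\in\{\pm1\}^r$ and $y\in\{0,\pm2\}^r$, define the tables
$$F_j(p,z)=1_{p=p_j}S_j(z),\qquad D_{j,b}(p,z)=G_{j,p}(z,b)-z,\qquad I(y)=y.$$
Let $f(t_\star)=0$, and let $f'(t)$ be $t-t_\star$ clipped to $[-1,1]$. Let $\rho(t)=\int_{-\infty}^t\chi_{6M+1}$. The final well has the profile
$$w(u)=\tfrac12u^2-\tfrac1{16}\quad(u\le\tfrac14),\qquad w(u)=-\tfrac12(\tfrac12-u)_+^2\quad(u\ge\tfrac14).$$
With all pulses evaluated at $t$ and sums over $0\le j<M$, put
$$\ell(x)=\kappa(v)\,a\sum_j(\chi_{6j}-\chi_{6j+2}),\qquad h(x)=\sum_j\chi_{6j+1}\,[F_j](q,z),$$
$$\begin{aligned}W(t,v)=\sum_j\Big\{&-\chi_{6j+3}\sum_{b=\pm1}\gamma(ba)\big\langle y,[D_{j,b}](q,z)\big\rangle-\chi_{6j+4}\big\langle z,[I](y)\big\rangle+\tfrac\Lambda2\chi_{6j+5}\,(a^2+|y|^2)\Big\}\\&+\tfrac\Lambda2\chi_{6M}\,q^2+\rho(t)\,w(|v-v_\star|).\end{aligned}$$
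The energy and the losses are
$$U(x)=\eta^{-2}f(t)+\kappa(v)W(t,v)+(|x|-\eta^{-2})_+^2,\tag{2}$$
$$\widetilde U_1=\eta^{-3}+4\ell,\qquad \widetilde U_2=h+1,\qquad\widetilde U_3=h-1,\qquad\widetilde U_4=4U-\widetilde U_1-\widetilde U_2-\widetilde U_3.$$

As functions of $(t,v)$, the terms $\ell$, $h$ and $\kappa W$ are $\widetilde O(1)$. So are their gradients and the Lipschitz constants of their gradients. As a function of $x$, the first term of (2) has a $1$-Lipschitz gradient of norm at most $1/\eta$. The last term has a $2$-Lipschitz gradient and provides dissipativity. This proves (a).

For (c), define $\widetilde U_i^0$ by deleting the term $\rho w$, which vanishes unless $|z-z_\star|<1/2$. At any point, at most one round, one sign $b$ and one entry of $D_{j,b}$ contribute to the remaining values and gradients.

It remains to prove (b). In Sections B.2–B.4 we omit the last term of (2). We will show that, on an event of high probability, all chains keep $|x|=\widetilde O(1/\eta)<\eta^{-2}$. On that event the omission does not change the iterates.

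### B.2 Control of the noise

Let $e_k=\frac1P\sum_p\operatorname{sgn}\widetilde U_{i_k}(x_k^p)$. Step 2 multiplies $\theta_k(2)$ by $1+\omega_{k+1}\theta_k(1)e_k$ and $\theta_k(1)$ by $1-\omega_{k+1}\theta_k(2)e_k$. Since $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$,
$$|\psi_{k+1}-\psi_k-Pg_{k+1}e_k|\le Pg_{k+1}\omega_{k+1}.$$
Hence $|\psi_{k+1}-\psi_k|\le2Pg_{k+1}$, and $|\psi_k|\le\Psi$ always. Write
$$x^p_{k+1}=x^p_k+\epsilon\,\mu(x_k^p,\psi_k)+\Delta_k^p,\qquad\psi_{k+1}=\psi_k+g_{k+1}\sum_p\sigma(x_k^p)+\Delta_k^0,$$
where
$$\mu(x,\psi)=-\tfrac14\sum_i\big(1+\psi1_{\widetilde U_i(x)>0}\big)\nabla\widetilde U_i(x),\qquad\sigma(x)=\tfrac14\sum_i\operatorname{sgn}\widetilde U_i(x).$$

All gradients are $\widetilde O(1/\eta)$. For $p\ge1$, $\Delta_k^p$ is a martingale difference plus a remainder caused by replacing $\psi_{k+1}$ with $\psi_k$. The martingale has total variance $\widetilde O(\epsilon\eta^{-2}+\tau)=\widetilde O(\eta^4)$, and the norms of the remainders sum to $\widetilde O(\epsilon/\eta)$. For $\Delta^0_k$, the total variance and the total remainder are both $\widetilde O(\epsilon_0)$.

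Let $\mathcal E$ be the event that $|\sum_{i<k}\Delta_i^p|\le\eta$ for all $k\le K$ and $0\le p\le P$. Doob's inequality gives
$$\mathbb P(\mathcal E^c)=\widetilde O(\eta^2).$$
This bound survives additional errors of total size $\eta/2$, which justifies Remark 3. Sections B.3 and B.4 are deterministic arguments on $\mathcal E$.

### B.3 The clocks stay synchronized

If $-1\le t\le t_\star+1$, then $\widetilde U_1>0>\widetilde U_4$. In this range, for some $c(x)\in\{0,1,2\}$,
$$\mu=-\nabla U-\psi\nabla\ell-\tfrac{c(x)}4\psi\nabla h,\qquad\sigma=\tfrac12\big(1_{h>1}-1_{h\le-1}\big).\tag{3}$$
Since $\partial_s=\eta\,\partial_t$, each clock satisfies
$$t_{k+1}=t_k-\epsilon f'(t_k)+\widetilde O(\epsilon\eta^2)+\eta\,\Delta_{k,s},$$
where $\Delta_{k,s}$ is the $s$-component of that chain's noise. As $f'=-1$ below $6M+3$, induction gives
$$t_k-k\epsilon=\widetilde O(\eta^2)\qquad\text{for }k\epsilon\le6M+2.\tag{4}$$

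Call the iterations with $\nu\le k\epsilon<\nu+1$ *phase* $\nu$. By (4), only the pulse $\chi_\nu$ is active in phase $\nu\le6M+1$, and
$$\epsilon\sum_{k\in\text{phase }\nu}\chi_\nu(t_k)=1+\widetilde O(\eta).\tag{5}$$

For $t\ge6M+\frac74$, the $\widetilde O(\epsilon\eta^2)$ term vanishes. From time $6M+2$ on, compare $t_k$ with the noiseless recursion $\bar t\mapsto\bar t-\epsilon f'(\bar t)$ started at the same point. Since $f'$ is nondecreasing and $1$-Lipschitz, Lemma 3 bounds their difference by $2\eta^2$. The noiseless recursion increases to $t_\star$ and is within $1/4$ of it after four time units. Thus $t_k$ stays in $[6M+\frac74,t_\star+1]$, and
$$|t_k-t_\star|\le\tfrac12\qquad\text{for }k\epsilon\ge6M+6.\tag{6}$$

### B.4 The chains follow the protocol

Let $z_j^p$ be the register of party $p$ before round $j$. We claim that, at time $6j$, every chain of identity $p$ satisfies
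$$|q-p|\le\eta,\qquad|(a,y)|\le3\eta,\qquad|z-z_j^p|\le\eta+j\eta',\tag{7}$$
where $\eta'=\widetilde O(\eta)$ is $2\sqrt r$ times the error bound in (5).

The claim holds for $j=0$. Assume it for $j$, and let $b$ be the bit announced in round $j$. We read off the drift in each phase from (3). The displacements below keep $|v|<R$ at every step, so $\kappa=1$ throughout. A coordinate with no drift moves by at most $2\eta$.

*Phase $6j$ (first reading).* Here $h=0$, so $\psi$ has no drift. The only drift in $v$ is $-\psi\chi_{6j}$, in the coordinate $a$. By (5), $a$ changes by $-\psi^-+\widetilde O(\eta)$, where $\psi^-$ is the value of $\psi$ at time $6j+1$.

*Phase $6j+1$ (announcement).* The point $(q,z)$ lies where $[F_j]$ is constant, so $v$ has no drift. Chains of identity $p_j$ have $h=b\chi_{6j+1}$, and all others have $h=0$. Thus $b\sum_p\sigma(x_k^p)\ge0$ throughout the phase. By (4), this sum is at least $1/2$ for at least $1/(5\epsilon)$ iterations. Since $g_k\ge\epsilon$, the value $\psi^+$ at time $6j+2$ satisfies
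$$b(\psi^+-\psi^-)\ge\tfrac1{10}-2\eta.$$

*Phase $6j+2$ (second reading).* Now $a$ changes by $\psi^++\widetilde O(\eta)$. At the end of the phase, $ba\ge\frac1{10}-\widetilde O(\eta)$.

*Phase $6j+3$ (computation).* We have $ba>1/20$, so $\gamma(ba)=1$ and $\gamma(-ba)=0$. These factors and $[D_{j,b}]$ are locally constant. Hence only $y$ has a drift, namely $\chi_{6j+3}D$ with $D=z_{j+1}^p-z_j^p$. At the end, $y=D+\widetilde O(\eta)$.

*Phase $6j+4$ (writing).* Here $[I](y)=D$ is locally constant. Only $z$ has a drift, and its total is within $\eta'$ of $D$.

*Phase $6j+5$ (erasure).* Apart from noise, each step multiplies $(a,y)$ by $1-\epsilon\Lambda\chi_{6j+5}\in[0,1]$. Lemma 3 and (5) give $|(a,y)|\le Re^{-\Lambda/2}+2\eta\le3\eta$ at the end.

The coordinate $q$ has had no drift. The drift error in $z$ has grown by at most $\eta'$, and the noise accumulated since time $0$ is at most $\eta$. This proves (7) for $j+1$.

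Phase $6M$ erases $q$ in the same way, so $v-v_\star=\widetilde O(\eta)$ at time $6M+1$. Afterwards the drift of $v$ is $-\rho(t)(v-v_\star)$ as long as $|v-v_\star|\le1/4$. By Lemma 3,
$$v_k-v_\star=\widetilde O(\eta)\qquad\text{for }6M+1\le k\epsilon\le T.\tag{8}$$

### B.5 The final states sample the posterior

We now use the full energy (2). On $\Omega=\{|t-t_\star|\le1,\ |v-v_\star|\le\frac14\}$,
$$U(x)=-\tfrac1{16}+\tfrac12|x-x_\star|^2.$$
Outside $\Omega$, we have $U(x)\ge-\frac1{32}+(|x|-\eta^{-2})_+^2$. With $d=2r+3$, it follows that
$$\int_{\Omega^c}e^{-(U+1/16)/\tau}\,dx\le2(4\eta^{-2})^d\,e^{-1/(32\tau)}\le\eta\,(2\pi\tau)^{d/2}.$$
The Gaussian $\mathcal N(x_\star,\tau I)$ gives $\Omega^c$ mass at most $16d\tau$. Therefore
$$\|\pi-\mathcal N(x_\star,\tau I)\|_{TV}=\widetilde O(\eta),\tag{9}$$
and $\pi(\operatorname{sgn}z=z_\star)\ge\pi(\Omega)\ge1-\delta$.

On $\Omega$, the first three losses are constant and $\widetilde U_4<0$. Put $k_1=(6M+6)/\epsilon$. By (6) and (8), on $\mathcal E$ the chains coincide from $k_1$ on with the linear recursion
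$$x_{k+1}-x_\star=(1-4\epsilon1_{i_k=4})(x_k-x_\star)+\sqrt{2\tau\epsilon}\,\xi_k,$$
started within distance $1/\eta$ of $x_\star$.

Consider this recursion from any such starting points. Given the batch indices, its $P$ final states are independent Gaussians with means $x_\star+m^p$ and a common covariance $\tau(1+u_K)I$. The means satisfy $\mathbb E|m^p|\le e^{-\Lambda}/\eta\le\eta^3$.

For the covariance, put $c_k=(1-4\epsilon1_{i_k=4})^2$. Then
$$u_{k_1}=-1,\qquad u_{k+1}=c_ku_k+(c_k-1+2\epsilon).$$
Here $c_k$ is independent of $u_k$, $\mathbb Ec_k=1-2\epsilon+4\epsilon^2$, and $|c_k-1|\le8\epsilon$. Expanding the square gives
$$\mathbb Eu_{k+1}^2\le(1-\epsilon/2)\,\mathbb Eu_k^2+C\epsilon^2.$$
Hence $\mathbb Eu_K^2\le e^{-\Lambda/2}+2C\epsilon=\widetilde O(\eta^2)$.

By Pinsker's inequality, the conditional law is within total variation $\sum_p|m^p|/\sqrt\tau+\sqrt{Pd}\,|u_K|$ of $\mathcal N(x_\star,\tau I)^{\otimes P}$. This bound has expectation $\widetilde O(\eta)$. Adding $\mathbb P(\mathcal E^c)$ and using (9) proves (b). ∎

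## C Proof of Lemma 2

Fix the random tape and put $Q=\lfloor2^{n/8-1}\rfloor$. The *correct query* of a node is the argument of $H$ in (1). An operation *uses* a node if it is the correct query of a node having it as a predecessor. A correct guess uses $[1,P]$. A run *predicts* a node if it uses the node without having made that node's correct query earlier.

### C.1 Predictions are unlikely

**Lemma 4.** *A deterministic algorithm with at most $Q$ operations predicts $k$ or more nodes with probability at most $(2QP^22^{-n})^k$.*

**Proof.** Distinct nodes have distinct correct queries. We may therefore generate $H$ by drawing independent uniform labels and an independent random function $H_0$, and then overwriting $H_0$ at the correct queries.

Fix a set $\mathcal K$ of $k$ nodes. For each of them, fix an operation number and one of the at most two string positions in that operation. There are at most $(2QP^2)^k$ choices. Let $\mathcal A$ be the event that each node of $\mathcal K$ is predicted and is first used at its designated place.

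Define an auxiliary run that knows only $H_0$ and the labels outside $\mathcal K$. It keeps a list of labels, initially those it knows. At a designated place, it enters the string found there as that node's label. If a query is correct according to the list, and the queried node's label is listed, it answers with that label. Otherwise it answers with $H_0$.

On $\mathcal A$, induction shows that all entries and answers are the true ones. A correct query uses the predecessors of its node, so they are listed by then. The node itself is also listed, because it either lies outside $\mathcal K$ or was used earlier. An incorrect query receives the value of $H_0$ in both runs.

So on $\mathcal A$ the auxiliary run writes down all labels of $\mathcal K$. These labels are independent of that run, and hence $\mathbb P(\mathcal A)\le2^{-nk}$. ∎

The continuation of our algorithm from a fixed time and memory state is a deterministic algorithm. There are at most $Q2^{Pn/2}$ such continuations, and $2QP^2\le2^{n/4}$. Outside an event of probability
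$$Q\,2^{Pn/2}\,2^{-3Pn/4}+2^{-3n/4}\le2^{-n/4},$$
no continuation predicts $P$ nodes, and the full run predicts none. We show that no guess can then be correct.

### C.2 A correct guess forces many predictions

Let $B_t$ be the set of nodes predicted by the continuation after the first $t$ operations. Then $B_0=\emptyset$ and $|B_t|<P$. If a node lies in $B_t\setminus B_{t-1}$, operation $t$ is its correct query. So there is at most one such node, and its predecessors lie in $B_{t-1}$.

A *path* descends from $[1,P]$ to a singleton through predecessors. Just before a correct guess, $B_t$ contains $[1,P]$ and so meets every path. Take the first $t$ at which $B_t$ meets every path, and a path $\mathcal P$ that misses $B_{t-1}$. Then $\mathcal P$ meets $B_t$ only in the new node. That node is the last one of $\mathcal P$, since its predecessors lie in $B_{t-1}$.

At each of its other $P-1$ nodes, $\mathcal P$ discards one endpoint. Below that node, form a branch that keeps this endpoint and shrinks from the other side to a singleton. The branches avoid $\mathcal P$, and they are pairwise disjoint:

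- Two branches that keep left endpoints keep different ones. The same holds for right endpoints.
- Suppose the branch keeping $i$ in $[i,j]$ met the branch keeping $j'$ in $[i',j']$. Then $i'<i$ and $j'<j$, which is impossible for nested intervals.

Each branch completes an initial part of $\mathcal P$ to a path, so each branch meets $B_t$. Together with the new node, this gives $|B_t|\ge P$, a contradiction. ∎

## D Proof of Theorem 2

### D.1 Construction

We use the protocol from Theorem 1. A state consists of a position $t\in\{0,\dots,t_{\max}\}$ and spins $c=(q,z,y,a,\phi)$ with values $\pm1$. These store the identity, the register, a scratch register, a received bit and a *flag*. Walker $p$ starts at position $0$ with identity $p$ and all other spins equal to one.

The proposal chooses uniformly among advancing $t$, decreasing $t$, and flipping the spin assigned to position $t$. An unavailable move does nothing. This proposal is symmetric. Put $V(t,c)=-10t+\text{penalty}(t,c)$, with positions of the following kinds:

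- An *idle* position has no spin and no penalty.
- A *free* position is assigned the flag and has no penalty.
- An *instruction* sets one spin to a function of the others and occupies two positions. The first is assigned that spin and has penalty $5$ if the spin is wrong. The second has no spin and has penalty $20$ if that spin is wrong.

A *stretch* is an instruction that sets the flag, followed by $L$ idle positions. Round $j$ consists, in order, of:

1. two stretches;
2. $n_0=\lceil\log_2(3PM/\delta)\rceil$ free positions and the instruction $a\leftarrow\phi$;
3. two more stretches;
4. the instructions $y\leftarrow G_{j,q}(z,a)$ and then $z\leftarrow y$, one spin at a time.

The speaker, whose bit is $b=S_j(z)$, uses the flags $(-b,-b,b,b)$ on the four stretches. All other walkers use $(1,-1,1,-1)$.

After the last round, instructions set every spin outside $z$ to $-1$. Let $c_\star$ be the resulting configuration with $z=z_\star$. The last position has no spin and has penalty $20$ unless $c=c_\star$.

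Let $E=10t_{\max}+21$ and $U=\beta(V+E\phi)$. The bins $\{U\le0\}$ and $\{U>0\}$ correspond to $\phi=-1$ and $\phi=1$. Take $\theta_0(2)/\theta_0(1)=e^{-2\beta E}$ and $\omega=\beta/(3L)$. Up to a constant, the biased energy $U+\log\theta(J)$ equals $\beta(V+\psi\phi)$, where
$$\psi_0=0,\qquad\psi_{k+1}=\psi_k+\frac1{6LP}\sum_p\phi^p_{k+1}.$$

### D.2 The dynamics

Suppose $|\psi|\le1$. Apart from flips at free positions, every available move changes $V+\psi\phi$ by at least $3$ along the intended execution. The downhill moves are exactly those that correct a wrong spin, or advance when no correction is pending. Define an *ideal process* that accepts exactly these moves, and accepts a flip at a free position exactly when it lowers $\psi\phi$.

In the ideal process, each idle position takes a geometric time of mean $3$. The other positions number $N_0=O(M(r+n_0)+\log P)$, and each takes mean time at most $6$. Put
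$$D_0=CP\big(\sqrt{ML}+N_0\big)/\delta.$$
By the inequalities of Kolmogorov and Markov, the following holds with probability at least $1-\delta/3$. Every walker enters and leaves its $i$-th idle block within $D_0$ iterations of $3L(i-1)$ and $3Li$, and finishes all instructions by $K=\lceil12ML+D_0\rceil$.

If each stretch lasted exactly $3L$ iterations and nothing else took time, we would have $|\psi|\le1/2$ throughout. We would also have $\psi=-b/P$ after the second stretch of a round, and $\psi=0$ after the fourth. The actual flags differ from this schedule in only $O(MD_0)$ iterations. This perturbs $\psi$ by $O(MD_0/L)$, which is at most $1/(2P)$ for a polynomially large $L$.

Hence $|\psi|\le1$ up to time $K$, and $b\psi\le-1/(2P)$ whenever a walker is at a free position. A proposed flip there is accepted exactly when it sets the flag to $b$. A walker passes all $n_0$ free positions without proposing a flip with probability $2^{-n_0}$. So, except with further probability $\delta/3$, all walkers receive every bit correctly. They then reach $(t_{\max},c_\star)$ by time $K$, after increasing $C$ to cover the last move.

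Along this execution, every rejected move raises $V+\psi\phi$ by at least $1/P$. Take $\beta=CP(n+\log(KP/\delta))$. The Metropolis process then coincides with the ideal process up to time $K$, except with probability $KPe^{-\beta/P}\le\delta/3$. This proves (i).

Every other state has energy at least $10\beta$ above $(t_{\max},c_\star)$, and there are $(t_{\max}+1)2^{O(n)}$ states. So this ground state has Gibbs mass at least $1-\delta$.

For (ii), give every configuration penalty $20$ at the last position. This changes the energy only at the ground state, and each energy value now needs at most one value of $H$. The reduction in the proof of Theorem 1(ii) applies unchanged. ∎
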